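# The price of a fractional error norm in *s*-step gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite matrix $A$ and any real $p$, the $s$-step General Orthogonalization Algorithm of Alvarez-Dios, Cabaleiro and Casal contains a method that minimizes the $A^p$-norm of the error over a Krylov subspace. When $p$ is a positive integer, this method can be run using products with $A$. For every other $p\ge0$ we determine how closely a deterministic algorithm can match it in exact arithmetic. Suppose that the spectrum lies in a known interval $[1,\kappa]$ and that $k+d$ products are allowed, with $2d+2>p$. The smallest factor $R\ge1$ within which one can always approach the least error in the Krylov subspace of order $k$ is $(1+\kappa/(d+1)^2)^{e(p)}$, up to constants depending only on $p$. Here $e(p)=(1-p)/2$ for $0\le p<1$, and $e(p)=\theta(1-\theta)/(2\min\{p,2\})$ for noninteger $p>1$ with fractional part $\theta$. In the latter case the optimal order is attained by switching between two Gauss-type quadrature models. The best fixed polynomial substitute for the norm gives only the exponent $\theta(1-\theta)/2$.

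*Keywords:* Iterative methods; $s$-step; Krylov subspace; Lower bounds; Gauss quadrature

## 1. Introduction

A gradient method for a large linear system $Ax=b$ spends products with $A$ in order to minimize an error norm over a Krylov subspace. Alvarez-Dios, Cabaleiro and Casal [1] combined the $s$-step technique of Chronopoulos and Gear [2] with the General Orthogonalization Algorithm described by Joly [3]. In the resulting $s$-GOA, the norm and the subspace are selected through two parameter matrices $H$ and $K$.

Let $A$ be symmetric positive definite and let $c=A^{-1}b$. The choice
$$H=A^{p-2},\qquad K=A^{1-p} \tag{1}$$
gives a method that minimizes $\langle A^p(c-x),c-x\rangle$ over the usual Krylov subspaces. The values $p=1$ and $p=2$ give the $s$-step Conjugate Gradient and Conjugate Residual methods, and $p=0$ gives the error-minimizing method proposed in [1, Section 5.6]. The convergence theory of [1] covers every real $p$. Fractional values correspond to discrete Sobolev norms [4], and their minimizers also appear in the convergence analysis of [5].

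The coefficients of this method involve $A^p$ and $A^{p-1}b$. If $p$ is a positive integer, products with $A$ supply them; see [6] for a general discussion of computable methods. For other $p$ the natural remedy is to minimize a computable norm instead. If the spectrum lies in $[1,\kappa]$, minimizing the $A^j$-norm loses at most a factor $\kappa^{|p-j|/2}$ in the $A^p$-norm.

Comparisons with the best Krylov approximation are studied in [7,8]. Recently Chen and Persson [9] obtained sharp constants for the Lanczos approximation of Stieltjes matrix functions, which includes the Conjugate Gradient method, in a family of norms containing the Euclidean one. These results concern particular algorithms. The lower bounds in [10–12] hold for whole classes of algorithms, but they concern the worst-case cost of reaching a prescribed accuracy.

Our aim is to find how far the family (1) can be realized by any deterministic algorithm that accesses $A$ through products and knows the interval $[1,\kappa]$. For $0\le p<1$ the Conjugate Gradient method already has the optimal order. For noninteger $p>1$, no fixed polynomial substitute for the norm has it. For instance, take $p=3/2$ and allow no additional products. In the worst case the Conjugate Gradient and Conjugate Residual methods lose a factor of order $\kappa^{1/4}$, and the best fixed polynomial weight loses $\kappa^{1/8}$. We give an algorithm that loses only $\kappa^{1/12}$, and we prove that this order cannot be improved. To our knowledge, both the upper and the lower bounds for noninteger $p>1$ are new.

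Section 2 defines the problem and recalls some facts about quadrature. Section 3 presents the algorithm and its error estimate, and Section 4 proves the matching lower bound. Section 5 treats fixed polynomial weights and the range $0\le p<1$. Section 6 gives the conclusions.

## 2. Background

Throughout, $A$ is a real symmetric matrix with spectrum in $[1,\kappa]$, where $\kappa>1$, and arithmetic is exact. Without loss of generality $x_0=0$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, $T_m$ for the Chebyshev polynomial of the first kind, and $\mathcal K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$. For $p\ge0$ set
$$E(x)=\langle A^p(c-x),c-x\rangle,\qquad E_k^*=\min_{x\in\mathcal K_k(A,b)}E(x).$$
With the choice (1), the matrix $N=A^tHA$ and the vector $g_0=A^tHb$ of [1] satisfy $N=A^p$, $KN=A$ and $Kg_0=b$. By [1, Lemma 3.2], the $i$th iterate of the $s$-GOA therefore attains $E^*_{si}$, provided $\dim\mathcal K_{si}(A,b)=si$.

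**Definition 2.1.** Let $k\ge1$ and $d\ge0$ be integers. An *algorithm* receives $b,p,k,d,\kappa$, computes at most $k+d$ products of $A$ with vectors of its choice, and returns a vector $\hat x$. It is deterministic and may be adaptive. Neither the chosen vectors nor $\hat x$ need belong to a Krylov subspace. We denote by $R_p(k,d,\kappa)$ the infimum of the numbers $R\ge1$ for which some algorithm satisfies
$$E(\hat x)\le R^2E_k^* \tag{2}$$
in every dimension, for every $b$ and every symmetric $A$ with spectrum in $[1,\kappa]$.

We always assume $2d+2>p$, and we put
$$j=\lfloor p\rfloor,\quad \theta=p-j,\quad m=2d+2-j,\quad \beta=\frac{\kappa}{m^2},\quad \Lambda=1+\frac{\kappa}{(d+1)^2}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $p$. Since $m\ge1$, we have $(2d+2)/(j+1)\le m\le 2d+2$, and so $1+\beta\asymp\Lambda$.

Let $\mu$ be the spectral measure of $c$, defined by $\int h\,d\mu=\langle h(A)c,c\rangle$. The elements of $\mathcal K_k(A,b)$ are the vectors $x=c-q(A)c$ with $q\in\mathcal P_k$ and $q(0)=1$. For them, $E(x)=\int\lambda^pq^2\,d\mu$. The inner products between $b,Ab,\dots,A^{k+d}b$ give the moments
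$$\int\lambda^i\,d\mu,\qquad 2\le i\le 2k+2d+2. \tag{3}$$
If $p$ is a positive integer, these determine $E(x)-E(0)$ on $\mathcal K_k(A,b)$, and hence $R_p(k,d,\kappa)=1$.

We now recall the classical quadrature rules [13,14]. Let $\nu$ be a positive measure with finite support consisting of at least $k+1$ points of an open interval $(1,\gamma)$. The following rules exist, have positive weights, and are determined by the moments that they reproduce.

(i) The Gauss rule has $k+1$ nodes in $(1,\gamma)$ and is exact on $\mathcal P_{2k+1}$.

(ii) The Lobatto rule has the nodes $1$ and $\gamma$, together with $k$ interior nodes, and is exact on $\mathcal P_{2k+1}$.

(iii) The left and right Radau rules have the node $1$ or $\gamma$, respectively, together with $k$ interior nodes, and are exact on $\mathcal P_{2k}$.

Regard one of these rules as a measure $\rho$. Let $\Omega$ be the monic polynomial with a double zero at each interior node and a simple zero at each end node. For $t>0$ the rule is exact on the polynomial $(1-\Omega(y)/\Omega(-t))/(y+t)$, so
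$$\int\frac{d\nu}{y+t}-\int\frac{d\rho}{y+t}=\int\frac{\Omega(y)}{\Omega(-t)}\,\frac{d\nu}{y+t}. \tag{4}$$
This is nonnegative for the Gauss and right Radau rules, and nonpositive for the other two. Such two-sided bounds are the basis of the error estimates of Golub and Meurant [13].

We shall use two further identities. If $\rho$ has nodes $y_i$ and weights $\rho_i$, the Cauchy–Binet formula gives Heine's identity
$$D_r(\rho,a):=\det\Big(\int y^{a+i+l}\,d\rho\Big)_{i,l=0}^{r-1}=\sum_{|S|=r}W_S\,y_S^{\,a}, \tag{5}$$
where $y_S=\prod_{i\in S}y_i$ and $W_S=\prod_{i\in S}\rho_i\prod_{i<l,\ i,l\in S}(y_i-y_l)^2$. Also, for $0<\theta<1$ and $z>0$,
$$z^{\theta-1}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{t^{\theta-1}}{z+t}\,dt. \tag{6}$$

## 3. A switching variant of the *s*-GOA

In this section $p>1$ is not an integer. We first use the $d$ additional products to replace $[1,\kappa]$ by $[1,\gamma]$, where $\gamma=2+\beta$.

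**Lemma 3.1.** *There is $\omega\in\mathcal P_{m-1}$ such that*
$$\tfrac23\le(\lambda+\beta)^{1-\theta}\omega(\lambda)\le\tfrac43\qquad\text{for }0\le\lambda\le\kappa.$$

**Proof.** For $t>0$ let $h_t(\lambda)=T_m(1-2\lambda/\kappa)/T_m(1+2(\beta+t)/\kappa)$. Since $T_m(1+x)\ge1+m^2x$ for $x\ge0$, we have $|h_t|\le1/3$ on $[0,\kappa]$. Since $h_t(-\beta-t)=1$, the quotient $(1-h_t(\lambda))/(\lambda+\beta+t)$ belongs to $\mathcal P_{m-1}$. By (6), the polynomial
$$\omega(\lambda)=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}\,\frac{1-h_t(\lambda)}{\lambda+\beta+t}\,dt$$
has the required property. □

Introduce the variable $y$ and the polynomial $u$ by
$$y=\frac{\gamma\lambda}{\lambda+\beta},\qquad q(\lambda)=(1+\lambda/\beta)^k\,u(y). \tag{7}$$
The first map sends $[1,\kappa]$ injectively into $(1,\gamma)$. The second is a bijection $u\mapsto q$ of $\mathcal P_k$ with $q(0)=u(0)$. Let $\tau$ be the image in the variable $y$ of the positive measure
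$$(1+\lambda/\beta)^{2k}(\lambda+\beta)^{j+1}\omega(\lambda)\,d\mu(\lambda),$$
and define $F(u)=\int y^pu^2\,d\tau$ on $\mathcal P_k$. If $u(0)=1$ and $x=c-q(A)c$, Lemma 3.1 gives
$$\tfrac23\gamma^pE(x)\le F(u)\le\tfrac43\gamma^pE(x). \tag{8}$$
Moreover, for $2\le i\le2k+j+1$,
$$\int y^i\,d\tau=\gamma^i\beta^{-2k}\int\lambda^i(\lambda+\beta)^{2k+j+1-i}\,\omega(\lambda)\,d\mu. \tag{9}$$
The last integrand is a polynomial divisible by $\lambda^2$, of degree at most $2k+2d+2$. Thus the moments (9) are determined by (3).

The form $F$ is unknown, but we can enclose it between two computable forms and choose between their minimizers. Let $\mathcal P_k^0=\{u\in\mathcal P_k:u(0)=0\}$. Quotients of determinants of quadratic forms are taken in a common basis, and do not depend on that basis.

**Algorithm 3.1** (*Quadrature switch*).

1. Compute $Ab,\dots,A^{k+d}b$. If $\dim\mathcal K_{k+1}(A,b)\le k$, return the minimal residual vector of $\mathcal K_k(A,b)$, which equals $c$. Otherwise compute the moments (9).
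2. If $j\ge2$, set $\nu=y^j\tau$ and $a=\theta$. Let $\nu_+$ be the Gauss rule and $\nu_-$ the Lobatto rule of $\nu$.

   If $j=1$, set $\nu=y^2\tau$ and $a=\theta-1$. Let $\nu_+$ be the left and $\nu_-$ the right Radau rule of $\nu$.
3. Find the minimizers $u_\pm$ of $F_\pm(u)=\int y^au^2\,d\nu_\pm$ over $u\in\mathcal P_k$ with $u(0)=1$, and compute
$$X=\frac{\det(F_+|_{\mathcal P_k^0})}{\det(F_-|_{\mathcal P_k^0})},\qquad Y=\frac{F_+(u_+)}{F_-(u_-)}.$$
4. Take $u=u_-$ if $X\le Y$, and $u=u_+$ otherwise. With $q$ given by (7), return $\hat x=h(A)b$, where $h(\lambda)=(1-q(\lambda))/\lambda$.

If step 2 is reached, then $\tau$ has at least $k+1$ atoms. Formula (9) provides the moments of $\nu$ up to order $2k+1$ when $j\ge2$, and up to order $2k$ when $j=1$. Hence the rules are computable. In both cases $F(u)=\int y^au^2\,d\nu$, and the forms $F$, $F_+$ and $F_-$ are positive definite on $\mathcal P_k$.

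**Lemma 3.2.** *For all $u\in\mathcal P_k$ we have $F_-(u)\le F(u)\le F_+(u)$.*

**Proof.** Let $t>0$. If $j=1$, note that $u(y)^2/(y+t)$ differs from $u(-t)^2/(y+t)$ by an element of $\mathcal P_{2k-1}$. By (4), its integral is overestimated by the left Radau rule and underestimated by the right one.

If $j\ge2$, note that $yu(y)^2/(y+t)$ differs from $-t\,u(-t)^2/(y+t)$ by an element of $\mathcal P_{2k}$. Its integral is therefore overestimated by the Gauss rule and underestimated by the Lobatto rule.

In both cases we multiply by $t^{\theta-1}$, integrate in $t$ and use (6). □

The next lemma shows that $X$ and $Y$ bound the losses of the two candidates.

**Lemma 3.3.** *Let $F^*=\min\{F(u):u\in\mathcal P_k,\ u(0)=1\}$. Then:*

(a) $F(u_+)\le YF^*$.

(b) $F(u_-)\le XF^*$.

(c) $XY=\det F_+/\det F_-$.

**Proof.** (a) By Lemma 3.2, $F(u_+)\le F_+(u_+)=YF_-(u_-)\le YF^*$.

(b) Use a basis formed by $u_-$ followed by a basis of $\mathcal P_k^0$. Let $G$ and $G_\pm$ be the matrices of $F$ and $F_\pm$ on $\mathcal P_k^0$. The matrices of $F$ and $F_-$ on $\mathcal P_k$ are
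$$\begin{pmatrix}\alpha&v^t\\ v&G\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}F_-(u_-)&0\\0&G_-\end{pmatrix},\qquad\alpha=F(u_-).$$
Since $F^*=\alpha-v^tG^{-1}v$, the two Schur complement formulas give
$$\det F=F^*\det G=\alpha\det(G-vv^t/\alpha). \tag{10}$$
The matrix $G-vv^t/\alpha$ represents the form $u\mapsto\min_{t\in\mathbb R}F(u+tu_-)$ on $\mathcal P_k^0$. By Lemma 3.2 this is at least $\min_tF_-(u+tu_-)=F_-(u)$. Thus $G-vv^t/\alpha\succeq G_-$. As $G\preceq G_+$, we obtain from (10) that $\alpha/F^*\le\det G_+/\det G_-=X$.

(c) The first equality in (10), applied to $F_\pm$, reads $\det F_\pm=F_\pm(u_\pm)\det G_\pm$. □

Although these determinants have order $k$ or $k+1$, we can bound their quotients independently of $k$. The reason is that each set $S$ in (5) omits at most one node.

**Lemma 3.4.** *It holds that $\min\{X,Y\}\le\gamma^{\theta(1-\theta)/\min\{p,2\}}$.*

**Proof.** We use monomial bases. First let $j\ge2$, so that $\det F_\pm=D_{k+1}(\nu_\pm,\theta)$. By exactness, the numbers $\Delta_i=D_{k+1}(\nu_\pm,i)$, $i=0,1$, do not depend on the sign. For the Gauss rule the sum (5) has a single term, and hence
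$$\det F_+=\Delta_0^{1-\theta}\Delta_1^{\theta}.$$
Write the product of the $k+2$ Lobatto nodes as $\gamma z$. Each $S$ omits one of them, so $z\le y_S\le\gamma z$. Consequently $y_S^\theta\ge z^\theta$ and $y_S^\theta\ge(\gamma z)^{\theta-1}y_S$, which give
$$\det F_-\ge z^\theta\Delta_0,\qquad\det F_-\ge(\gamma z)^{\theta-1}\Delta_1.$$
Raising these inequalities to the powers $1-\theta$ and $\theta$ and multiplying, we find $\det F_-\ge\gamma^{-\theta(1-\theta)}\det F_+$. By Lemma 3.3(c), $XY\le\gamma^{\theta(1-\theta)}$, which proves this case.

Now let $j=1$, and let $z_\pm$ be the product of the $k+1$ nodes of $\nu_\pm$. By exactness and (5),
$$\det F_\pm=D_{k+1}(\nu,0)\,z_\pm^{\theta-1},\qquad\text{so}\qquad XY=(z_-/z_+)^{1-\theta}.$$
In the basis $y,\dots,y^k$ of $\mathcal P_k^0$, the restricted determinants are $D_k(\nu_\pm,1+\theta)$. The number $\Delta=D_k(\nu_\pm,1)$ does not depend on the sign. For $|S|=k$ we have $y_S\le z_+$ for $\nu_+$, and $y_S\ge z_-/\gamma$ for $\nu_-$. Therefore
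$$D_k(\nu_+,1+\theta)\le z_+^\theta\Delta,\qquad D_k(\nu_-,1+\theta)\ge(z_-/\gamma)^\theta\Delta,$$
and $X\le(\gamma z_+/z_-)^\theta$. It follows that
$$\min\{X,Y\}^{1+\theta}\le X^{1-\theta}(XY)^\theta\le\gamma^{\theta(1-\theta)}.$$
Since $1+\theta=p$, the proof is complete. □

Combining (8) with Lemmas 3.3 and 3.4 gives the error estimate.

**Theorem 3.1.** *Let $p>1$ be noninteger, $k\ge1$ and $2d+2>p$. For every $b$ and every symmetric $A$ with spectrum in $[1,\kappa]$, Algorithm 3.1 uses $k+d$ products and returns $\hat x\in\mathcal K_k(A,b)$ with*
$$E(\hat x)\le2\Big(2+\frac{\kappa}{(2d+2-j)^2}\Big)^{\theta(1-\theta)/\min\{p,2\}}E_k^*.$$

**Observation.** For $k=si$ and $d=s$, the algorithm approximates the $i$th iterate of the $s$-GOA using one additional block of products. This block reduces the effective condition number to the order of $1+\kappa/s^2$.

## 4. A lower bound for all deterministic algorithms

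We construct two systems that an algorithm cannot distinguish. The treatment of arbitrary products follows the adversary argument of [10,11]. Matching the moments of two spectral measures is also a standard device; see, for example, [12].

**Lemma 4.1.** *Let $p\ge0$. Let $\sigma_1,\sigma_2$ be positive measures, each supported on exactly $d+2$ points of $(1,\kappa)$, with equal moments of orders $0,\dots,2d+2$. For $g\in\mathcal P_{d+1}$ put*
$$f_i=\int\frac{d\sigma_i}{\lambda},\qquad \Gamma_i=\int\lambda^{-p}g^2\,d\sigma_i,\qquad M_i=\min_{\alpha\in\mathbb R}\int\lambda^{p-2}(1-\alpha\lambda)^2\,d\sigma_i.$$
*Then, for every $k\ge1$,*
$$|g(0)|\,|f_1-f_2|\le R_p(k,d,\kappa)\big(\sqrt{\Gamma_1M_1}+\sqrt{\Gamma_2M_2}\big). \tag{11}$$

**Proof.** By homogeneity we may assume that both measures have mass one. Let $J_i$ be the Jacobi matrix of order $d+2$ whose spectral measure at $e_1$ is $\sigma_i$. By equality of the moments, $J_1$ and $J_2$ differ only in their last diagonal entry. Thus $v=g(J_i)e_1$ does not depend on $i$. With $c_i=J_i^{-1}e_1$ we have
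$$\langle v,c_1-c_2\rangle=g(0)(f_1-f_2),\qquad\langle J_i^{-p}v,v\rangle=\Gamma_i,$$
$$\min_\alpha\langle J_i^p(c_i-\alpha e_1),c_i-\alpha e_1\rangle=M_i.$$

Fix $\lambda_0\in(1,\kappa)$ and define tridiagonal matrices of order $k+d+1$ by
$$\tilde J_i=(\lambda_0I_{k-1}\oplus J_i)+\delta\sum_{l=1}^{k-1}(e_le_{l+1}^t+e_{l+1}e_l^t).$$
For small $\delta>0$ their spectra lie in $(1,\kappa)$, and $\mathcal K_k(\tilde J_i,e_1)=\operatorname{span}\{e_1,\dots,e_k\}$. Let $\tilde c_i=\tilde J_i^{-1}e_1$.

Suppose $k>1$ and let $B$ be the common leading block of order $k-1$. By block elimination, the last $d+2$ coordinates of $\tilde c_i$ form the vector
$$\chi\big(J_i-\delta^2(B^{-1})_{k-1,k-1}e_1e_1^t\big)^{-1}e_1=\chi\,(c_i+o(1))\qquad(\delta\to0),$$
where $\chi=-\delta(B^{-1})_{k-1,1}\ne0$ is independent of $i$. For $k=1$ the same conclusion holds with $\chi=1$. Since $\tilde J_i^{\,p}\to\lambda_0^pI\oplus J_i^p$, the quadratic forms of these two matrices agree within a factor $1+o(1)$. Hence the system $\tilde J_ix=e_1$ has
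$$E_k^*=\chi^2(M_i+o(1)).$$

Consider an algorithm satisfying (2). We may assume that it makes exactly $k+d$ requests. Run it in dimension $2(k+d)+1$ with a unit vector $b=v_1$. When it requests its $l$th product, with a vector $z_l$, choose a unit vector $v_{l+1}$ orthogonal to $v_1,\dots,v_l,z_1,\dots,z_l$. At the end we shall have $V=(v_1|\cdots|v_{k+d+1})$ and
$$A_i=V\tilde J_iV^t+\lambda_0(I-VV^t).$$
Only the first $l$ coordinates of $V^tz_l$ can be nonzero. So $A_iz_l$ is determined by $z_l$, by $v_1,\dots,v_{l+1}$ and by the first $l$ columns of $\tilde J_i$. It can therefore be supplied when it is requested, and it is the same for $i=1,2$.

Thus the algorithm returns the same $\hat x$ for $A_1$ and $A_2$, whose solutions are $V\tilde c_1$ and $V\tilde c_2$. Let $\tilde v$ be $v$ preceded by $k-1$ zeros. The Cauchy–Schwarz inequality and (2) give
$$|\langle V\tilde v,V\tilde c_i-\hat x\rangle|\le\langle\tilde J_i^{-p}\tilde v,\tilde v\rangle^{1/2}R\sqrt{E_k^*}=R\,|\chi|\big(\sqrt{\Gamma_iM_i}+o(1)\big).$$
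The sum of the two left sides is at least
$$|\langle\tilde v,\tilde c_1-\tilde c_2\rangle|=|\chi|\big(|g(0)|\,|f_1-f_2|+o(1)\big).$$
Divide by $|\chi|$, let $\delta\to0$, and take the infimum over $R$. □

Such measures arise from any polynomial $\Pi$ of degree $2d+4$ whose zeros are simple and lie in $(1,\kappa)$. The partial fraction expansion of $1/\Pi$ gives
$$\sum_{\Pi(x)=0}\frac{x^i}{\Pi'(x)}=0\quad(0\le i\le2d+2),\qquad\sum_{\Pi(x)=0}\frac1{x\,\Pi'(x)}=-\frac1{\Pi(0)}. \tag{12}$$
Given $\eta>0$, assign to each zero the mass $\varpi(x)=\eta/|\Pi'(x)|$, and separate the zeros according to the sign of $\Pi'$. The signs alternate. We thus obtain two measures satisfying the hypotheses of Lemma 4.1, with
$$|f_1-f_2|=\eta/|\Pi(0)|. \tag{13}$$

We shall place one zero at an intermediate point $\xi$. Zeros at the bottom of the spectrum compensate its moments up to order $j$, and zeros at the top compensate the higher ones. Its moment of order $p$ remains uncompensated.

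**Lemma 4.2.** *Let $p>1$ be noninteger, $0<\eta\le1$ and $2(j+2)\le\xi\le\beta/8$. Put*
$$L(\lambda)=(\lambda-2)(\lambda-2-\eta)\prod_{l=4}^{j+2}(\lambda-l),\qquad\Theta(\lambda)=T_m(1-2\lambda/\kappa),$$
*where the product is empty if $j=1$. Then $\Pi=L\,(1-\lambda/\xi)\,\Theta$ has degree $2d+4$, its zeros are simple and lie in $(1,\kappa)$, and:*

(a) *$|\Pi(0)|\asymp1$.*

(b) *$\varpi\asymp1$ at $2$ and $2+\eta$, and $\varpi\asymp\eta$ at the other $j-1$ zeros of $L$.*

(c) *$\varpi(\xi)\,\xi^p\asymp\eta\,\xi^\theta$.*

(d) *The zeros $x_1,\dots,x_m$ of $\Theta$ satisfy $\sum_l\varpi(x_l)\,x_l^p\lesssim\eta\,\xi\,\beta^{\theta-1}$.*

**Proof.** The degree is $(j+1)+1+m=2d+4$. We have
$$x_l=\kappa\sin^2\frac{(2l-1)\pi}{4m}\ge\frac\beta4(2l-1)^2,\qquad|\Theta'(x_l)|=\frac m{\sqrt{x_l(\kappa-x_l)}}\ge\frac1{\sqrt{\beta x_l}}. \tag{14}$$
The zeros of $L$ lie in $[2,\xi/2]$ and those of $\Theta$ lie in $[2\xi,\kappa)$, so all zeros are simple. Since $\Theta(0)=1$ and $|\Theta'|\le2/\beta$ on $[0,\kappa]$, we have $3/4\le\Theta\le1$ on $[0,\beta/8]$.

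Part (a) is immediate. Part (b) holds because $|L'|\asymp\eta$ at $2$ and $2+\eta$, while $|L'|\asymp1$ at the other zeros of $L$. For $x\ge\xi$ we have $|L(x)|\asymp x^{j+1}$. Hence $|\Pi'(\xi)|\asymp\xi^j$, which gives (c).

Finally, (14) gives $\varpi(x_l)\lesssim\eta\,\xi\sqrt\beta\,x_l^{-j-3/2}$. Therefore
$$\sum_l\varpi(x_l)x_l^p\lesssim\eta\,\xi\,\beta^{\theta-1}\sum_{l\ge1}(2l-1)^{2\theta-3},$$
and the series converges because $\theta<1$. □

We can now prove that the estimate of Theorem 3.1 has the optimal order.

**Theorem 4.1.** *Let $p>1$ be noninteger, with fractional part $\theta$. For all $\kappa>1$, $k\ge1$ and $d\ge0$ with $2d+2>p$,*
$$R_p(k,d,\kappa)\asymp\Big(1+\frac\kappa{(d+1)^2}\Big)^{\theta(1-\theta)/(2\min\{p,2\})},$$
*with constants depending only on $p$.*

**Proof.** The upper bound follows from Theorem 3.1. For the lower bound, note that $R_p$ is nonincreasing in $d$, and that replacing $d$ by $\max\{d,j-1\}$ changes $\Lambda$ by a factor of at most $j^2$. So we may assume $j\le d+1$. Since $R_p\ge1$, we may also assume that $\beta$ exceeds any given constant depending only on $p$.

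Take the measures of Lemma 4.2, with $\xi$ and $\eta$ to be chosen, and let $\sigma_2$ be the one that charges $\xi$. The consecutive zeros $2$ and $2+\eta$ belong to different measures. Let $a_1$ be the one that belongs to $\sigma_1$, and put
$$g(\lambda)=L(\lambda)/(\lambda-a_1)\in\mathcal P_j.$$
Then $|g(0)|\asymp1$ and $|g(a_1)|\asymp\eta$, and $g$ vanishes at the other zeros of $L$. By (13), the left side of (11) is $\asymp\eta$.

By Lemma 4.2(c) and (d), and because $\xi\le\beta$, the zeros $x\ge\xi$ have total $p$th moment $\lesssim\eta\,\xi^\theta$. At these zeros,
$$x^{-p}g(x)^2\lesssim x^{p-2\theta}\le\xi^{-2\theta}x^p,\qquad x^{p-2}\le\xi^{-2}x^p.$$
Using Lemma 4.2(b), and taking $\alpha=0$ in $M_2$, we obtain
$$\Gamma_1\lesssim\eta^2+\eta\,\xi^{-\theta},\qquad\Gamma_2\lesssim\eta\,\xi^{-\theta},\qquad M_2\lesssim1.$$
In $M_1$ take $\alpha=1/a_1$. This removes the contribution of $a_1$, and $\sigma_1$ does not charge $\xi$. Hence
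$$M_1\lesssim\eta+\eta\,\xi\beta^{\theta-1}\quad\text{if }j\ge2,\qquad M_1\lesssim\eta\,\xi\beta^{\theta-1}\quad\text{if }j=1.$$

If $j\ge2$, choose $\xi=\beta^{1-\theta}$ and $\eta=\xi^{-\theta/2}$. Then $\Gamma_1M_1\lesssim\eta^3$ and $\Gamma_2M_2\lesssim\eta^3$, so (11) gives
$$R_p\gtrsim\eta^{-1/2}=\beta^{\theta(1-\theta)/4}.$$

If $j=1$, choose $\xi=\beta^{(1-\theta)/(1+\theta)}$ and $\eta=1$. Then $\xi\beta^{\theta-1}=\xi^{-\theta}$, and both products are $\lesssim\xi^{-\theta}$. Thus
$$R_p\gtrsim\xi^{\theta/2}=\beta^{\theta(1-\theta)/(2p)}.$$

For large $\beta$, both choices satisfy $2(j+2)\le\xi\le\beta/8$, and $\beta\asymp\Lambda$. □

## 5. Particular cases

### 5.1. Fixed polynomial weights

Let $w\in\mathcal P_{2d+2}$ be positive on $[1,\kappa]$, with $w(0)=0$. It may depend on $p,k,d,\kappa$, but not on $A$ or $b$. Let $x^w$ minimize $\langle w(A)(c-x),c-x\rangle$ over $\mathcal K_k(A,b)$. This is the method of [1] with $H=w(A)A^{-2}$ and $K=Aw(A)^{-1}$. It can be computed from the moments (3), since $w(q^2-1)$ is divisible by $\lambda^2$. Denote by $R_p^{\rm fix}(k,d,\kappa)$ the quantity in Definition 2.1 when only these algorithms are allowed.

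**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, $R_p^{\rm fix}(k,d,\kappa)\asymp\Lambda^{\theta(1-\theta)/2}$.*

**Proof.** Put $\varphi(\lambda)=w(\lambda)/\lambda^p$ and $Q=\max\varphi/\min\varphi$, with the extrema taken over $[1,\kappa]$. We claim that
$$Q/4\le\sup_{A,b}E(x^w)/E_k^*\le Q. \tag{15}$$
The upper inequality follows from the equivalence of the two norms.

For the lower one we may assume $Q>1$. Let $A$ be diagonal of order $k+1$, with distinct eigenvalues $\lambda_i$ that include a maximum point and a minimum point of $\varphi$. Let $\psi$ be its characteristic polynomial. If $b$ has no zero entries, then $\mathcal K_k(A,b)$ is the hyperplane orthogonal to the vector $z$ with $z_i=1/(b_i\psi'(\lambda_i))$, and $\langle z,c\rangle=-1/\psi(0)\ne0$. Minimizing each of the two norms of the error $e$ subject to $\langle z,e\rangle=\langle z,c\rangle$ gives
$$\frac{E(x^w)}{E_k^*}=\Big(\sum_i\pi_i\varphi(\lambda_i)\Big)\Big(\sum_i\frac{\pi_i}{\varphi(\lambda_i)}\Big),\qquad\pi_i=\frac{z_i^2/w(\lambda_i)}{\sum_lz_l^2/w(\lambda_l)}.$$
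Every positive probability vector $(\pi_i)$ arises from some $b$. Letting it concentrate equally on the two extremal points proves (15).

For the upper bound of the theorem take $w=\lambda^j(\lambda+\beta+\gamma^\theta\lambda)\,\omega(\lambda)$. In the variable (7),
$$\varphi=\gamma^\theta(\lambda+\beta)^{1-\theta}\omega(\lambda)\,\big(y^{-\theta}+(y/\gamma)^{1-\theta}\big).$$
The last factor is at most $2$. It is at least the geometric mean of its two terms with weights $1-\theta$ and $\theta$, which equals $\gamma^{-\theta(1-\theta)}$. By Lemma 3.1, $Q\le4\gamma^{\theta(1-\theta)}$.

For the lower bound we may again assume that $\beta$ is large. Use Lemma 4.2 with $\eta=1$ and $\xi=\beta^{1-\theta}$, and let $\sigma_2$ charge $\xi$. Then $\int\lambda^pd\sigma_1\lesssim1$ and $\int\lambda^pd\sigma_2\gtrsim\xi^\theta$, whereas $\int w\,d\sigma_1=\int w\,d\sigma_2$ for every admissible $w$. Hence $Q\gtrsim\xi^\theta=\beta^{\theta(1-\theta)}$. □

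As an illustration, let $p=3/2$, $d=0$ and $\kappa=10^{12}$. By (15), the worst-case ratio $\sqrt{E(x)/E_k^*}$ is at least $500$ for both the Conjugate Gradient and the Conjugate Residual methods. By Theorem 3.1 it is less than $15$ for Algorithm 3.1, which uses the same $k$ products.

### 5.2. Norms weaker than the energy norm

The remaining range contains the error-minimizing method of [1, Section 5.6]. Here no switch is needed.

**Theorem 5.2.** *For $0\le p<1$ and all $\kappa>1$, $k\ge1$ and $d\ge0$, we have $R_p(k,d,\kappa)\asymp\Lambda^{(1-p)/2}$. This order is attained by the Conjugate Gradient iterate $x_{k+d}$.*

**Proof.** Define $h\in\mathcal P_d$ by
$$h(\kappa\sin^2\phi)=\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi}.$$
Then $h(0)=1$, and on $[0,\kappa]$ we have $h^2\le1$ and $\lambda h^2\le\kappa/(2d+1)^2$. Let $q$ attain $E_k^*$. Since $\lambda^p\le\lambda$ on the spectrum and $x_{k+d}$ minimizes the $A$-norm of the error,
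$$E(x_{k+d})\le\int\lambda h^2q^2\,d\mu=\int(\lambda h^2)^{1-p}(h^2)^p\,\lambda^pq^2\,d\mu\le\Big(\frac\kappa{(2d+1)^2}\Big)^{1-p}E_k^*.$$

For the lower bound we have $m=2d+2$, and we may assume $\beta\ge24$. Use (12) with $\Pi=(\lambda-2)(\lambda-3)\Theta$ and $\eta=1$. Then $|f_1-f_2|=1/6$. The zeros $2$ and $3$ belong to different measures and have masses $\asymp1$. By (14), $\varpi(x_l)\lesssim\sqrt\beta\,x_l^{-3/2}$, and so $\sum_l\varpi(x_l)x_l^p\lesssim\beta^{p-1}$.

Take $g=1$, which gives $\Gamma_i\lesssim1$. Choosing $\alpha=1/2$ or $\alpha=1/3$, as appropriate, gives $M_i\lesssim\beta^{p-1}$. Now (11) yields $R_p\gtrsim\beta^{(1-p)/2}$. □

Table 1 collects the results.

**Table 1.** Exponent of $\Lambda=1+\kappa/(d+1)^2$ in the worst-case error ratio, for $2d+2>p$.

| Norm | Best fixed polynomial weight | Best deterministic algorithm | Attained by |
|---|---|---|---|
| $0\le p<1$ | not treated | $(1-p)/2$ | Conjugate Gradient |
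| $1<p<2$ | $\theta(1-\theta)/2$ | $\theta(1-\theta)/(2p)$ | Radau switch |
| $p>2$, noninteger | $\theta(1-\theta)/2$ | $\theta(1-\theta)/4$ | Gauss–Lobatto switch |
| $p=1,2,3,\dots$ | $0$ | $0$ | The method (1) |

## 6. Conclusions and future work

For every $p\ge0$ we have determined, up to constants depending only on $p$, how closely the method (1) can be realized by a deterministic algorithm with a known spectral interval and $k+d$ products, where $2d+2>p$. The order does not depend on $k$. Unless $p$ is a positive integer, a loss bounded independently of $\kappa$ requires $d+1$ of order at least $\sqrt\kappa$, and this order suffices. In particular, the error-minimizing method of [1, Section 5.6] cannot be carried out in this model with a number of additional products independent of $\kappa$.

For noninteger $p>1$, the optimal order is not reached by fixing a polynomial weight in advance. One comparison between two quadrature models divides the exponent by $\min\{p,2\}$, and no deterministic algorithm improves it further.

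Algorithm 3.1 needs an enclosure of the spectrum, and it has been analyzed only in exact arithmetic. We leave open whether it has a stable form with short recurrences, and whether the exponents change for randomized algorithms or when no enclosure is given.
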